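\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}
\title{\bf The Almost Sure Consensus Threshold\\ of Large Dense Signed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the gossip model of Shi, Proutiere, Johansson, Baras and Johansson, friends attract each other with gain $\alpha$ and enemies repel each other with gain $\beta$. The known conditions for almost sure consensus and for almost sure divergence leave a gap. We close this gap asymptotically, for \emph{every} assignment of signs, on dense networks with doubly stochastic pair selection and a uniform spectral gap. We assume that $\alpha\in(0,1)\setminus\{1/2\}$ and that $\beta$ lies in a fixed compact subset of $(0,\infty)$. We determine the almost sure growth rate of disagreement, up to an error that vanishes with the network size $n$, from the top eigenvalues of explicit symmetric matrices. We deduce that the transition is sharp. In the formula, the $i$-th most hostile node enters through a moment whose order is scaled by $\log i/\log n$. A hostile minority of size $n^a$ can therefore move the threshold continuously with $a$, an effect that the mean dynamics does not detect. We also prove the robustness conjecture of the same authors: on any connected network with a negative link, consensus holds almost surely for all $\beta$ if and only if the positive links can average exactly in finitely many steps.
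\end{abstract}

\section{Introduction}

\subsection{Motivation}

How much hostility can a community absorb and still come to agree? Shi et al.\ \cite{S} posed this question in a simple model. Random pairs of neighbors meet. Two friends move toward each other by a fraction $\alpha$ of their difference, and two enemies move apart by a fraction $\beta$ of it.

The expected beliefs have an exact threshold in $\beta$, given by an eigenvalue \cite{S}. A community, however, follows one sample path, and a typical product of random matrices need not resemble its mean. For a connected positive graph and $\alpha\ne1/2$, it is shown in \cite{S} that beliefs converge almost surely below some $\beta^\natural$ and diverge almost surely above some $\beta^\sharp$. Three questions were left open there. Can the gap between these two values be closed? How do thresholds behave in large networks? Is exact averaging in finite time the only way to withstand arbitrarily strong repulsion?

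This paper locates the almost sure threshold on a class of large dense networks, whatever their pattern of friends and enemies. It also answers the third question on all connected networks.

\subsection{Related Work}

Randomized dynamics with repelling links were studied further in \cite{S2,S3} and surveyed in \cite{SAB}. The almost sure convergence and divergence results there are sufficient conditions, for weak or for strong repulsion. Finite-time gossip is studied in \cite{FT}. Crane and Volkov \cite{CV} computed the Lyapunov exponents of a different consensus model with Gaussian updates.

The closest antecedent of our formula is in statistical physics. Cook and Derrida \cite{CD} predicted that the top Lyapunov exponent of large sparse random matrices with signed entries has three phases, those of a directed polymer with complex weights. The polymer on a tree was solved by Derrida, Evans and Speer \cite{DES}; see also \cite{MM}. Positive weights on a finite complete graph are treated in \cite{CMR}. Three of our four regimes are the counterparts of the phases in \cite{CD,DES}. In those models all sites are statistically alike. Here the signs are fixed and arbitrary, and time tends to infinity before $n$ does. A vanishing fraction of the nodes can then decide the outcome, which produces the fourth regime.

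That a finite sample can interpolate between typical and mean growth is familiar from sums of random exponentials \cite{BBM}. Our proofs also use the tree representation of binary collision models \cite{BLM}, the free energy of branching random walks \cite{DS,CR}, and moment estimates of the von Bahr--Esseen type \cite{vBE}.

\subsection{Contribution}

The first two results concern dense networks with doubly stochastic selection and a uniform spectral gap, with $\alpha\neq1/2$ and with $\beta$ in a fixed compact subset of $(0,\infty)$. Both are uniform over all sign patterns.
\begin{itemize}
\item Theorem \ref{rate} gives the almost sure growth rate of disagreement up to $o(1)$.
\item Theorem \ref{sharp} shows that consensus turns into divergence within a window of width $o(1)$ around an explicit value $\beta_c$.
\item Theorem \ref{robust} holds on every connected network with a negative link. If no product of positive updates averages exactly, then the values of $\beta$ that give almost sure consensus form a set of finite Lebesgue measure.
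\end{itemize}
The examples show that $\beta_c$ can lie strictly below the threshold for the mean, and also strictly above it.

\subsection{Paper Organization}

Section 2 recalls the model. Section 3 presents the growth rate, the phase transition and two examples. Section 4 treats robustness, and Section 5 concludes. The proofs are in the Appendix.

\subsection*{Notation and Terminology}

A prime denotes transposition, $e_i$ is the $i$-th unit vector, $\one$ is the all-ones vector, and $U=\one\one'/n$. For an edge $e=\{i,j\}$ we put $b_e=e_i-e_j$, with either orientation. We write $|x|$ for the Euclidean norm and $\|x\|_p=(\sum_i|x_i|^p)^{1/p}$ for $p>0$. The vector $x_\sS$ agrees with $x$ on the set $\sS$ and vanishes elsewhere. Logarithms are natural.

\section{Opinion Dynamics over Signed Networks}

\subsection{Interactions and Updates}

Let $\mathsf G$ be a connected graph on $\sV=\{1,\dots,n\}$, $n\ge3$, whose edges are labeled positive or negative. Let $P=[p_{ij}]$ be the stochastic matrix that governs pair selection. At each step, independently, the edge $\{i,j\}$ is selected with probability $(p_{ij}+p_{ji})/n>0$. When $e$ is selected, the belief vector is multiplied by
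\[
W_e=I-\theta_eb_eb_e',\qquad \theta_e=\begin{cases}\alpha,&e\text{ positive},\\-\beta,&e\text{ negative},\end{cases}
\]
where $\alpha\in(0,1)$ and $\beta\ge0$. Put $R=[r_{ij}]=(P+P')/2$. Section 3 uses the following assumption, with a constant $K$ that does not depend on $n$.

\begin{assumption}\label{dense}
The matrix $P$ is doubly stochastic with zero diagonal, $r_{ij}\le K/n$ for all $i,j$, and $z'(I-R)z\ge|z|^2/K$ for all $z\perp\one$.
\end{assumption}

Uniform selection on the complete graph satisfies this with $K=2$. Uniform selection on regular graphs of degree proportional to $n$ is also covered, if their spectral gap is bounded below. Nothing is assumed about the signs.

\subsection{The Growth Rate}

Let each edge $e$ ring at the times of an independent Poisson clock of rate $r_e$. Let $\Phi_t$ be the product of the updates up to time $t$, so that $x(t)=\Phi_tx(0)$. Under Assumption \ref{dense}, one unit of time contains $n/2$ steps on average. Define
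\[
\gamma=\lim_{t\to\infty}t^{-1}\,\E\log\|\Phi_t(I-U)\|.
\]

Suppose $\alpha\ne1/2$ and $\beta>0$. Then the $W_e$ are invertible. A subspace invariant under all of them is invariant under the transpositions $I-b_eb_e'$, and hence under all permutations. So they act irreducibly on $\one^\perp$. For i.i.d.\ products from a finite irreducible set of invertible matrices, every nonzero vector grows almost surely at the top rate \cite{FK}. Therefore
\begin{equation}\label{as}
\lim_{t\to\infty}\frac1t\log\max_{i,j}|x_i(t)-x_j(t)|=\gamma\quad\text{a.s., for every }x(0)\notin\mathbb R\one.
\end{equation}

\section{Almost Sure Convergence/Divergence}

\subsection{The Rate Formula}

Write $R=R^++R^-$ according to the signs, and let $L^\pm$ be the Laplacian with weights $R^\pm$. The mean beliefs evolve with generator $\bar M=-\alpha L^++\beta L^-$. The \emph{hostility} of node $i$ is $\nu_i=[R^-\one]_i$, the fraction of its meetings that are with enemies. Label the nodes so that $\nu_1\ge\dots\ge\nu_n$, and put
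\[
a_i=\frac{\log i}{\log n},\qquad f(\nu,s)=\frac{(1-\nu)(1-\alpha)^s+\nu(1+\beta)^s-1}{s}.
\]
By continuity, $f(\nu,0)=(1-\nu)\log(1-\alpha)+\nu\log(1+\beta)$.

\begin{definition}
For $0<q\le2$ let
\[
M_q={\rm diag}\big(qf(\nu_i,a_iq)\big)+\alpha^qR^++\beta^qR^-,\qquad g(q)=\lambda_{\max}(M_q)/q.
\]
Let $m$ be the maximum of $z'\bar Mz$ over unit vectors $z\perp\one$ with $z_i=0$ for all $i\le n/\log n$. Set
\[
\Theta=\max\Big\{m,\ \min_{1\le q\le2}g(q)\Big\},\qquad\Gamma=\min\Big\{\Theta,\ \inf_{0<q\le1}g(q)\Big\}.
\]
\end{definition}

\begin{theorem}[Growth Rate]\label{rate}
Fix $\alpha\in(0,1)\setminus\{1/2\}$, $K$, and $\eps>0$. There is $n_0$ such that
\[
|\gamma-\Gamma|\le\eps
\]
for every network with $n\ge n_0$ nodes satisfying Assumption \ref{dense}, every assignment of signs, and every $\beta\in[\eps,1/\eps]$.
\end{theorem}

The formula can be read as a competition between four mechanisms. The rate $m$ belongs to a collective mode, such as two camps drifting apart. The rate $g(2)$ belongs to fluctuations spread over the network. A minimum of $g$ at some $q<2$ means that the second moment is carried by events too rare to be realized. Finally, the diagonal of $M_q$ describes beliefs amplified within a hostile minority. There are only $i$ nodes in the group $\{1,\dots,i\}$, so this group realizes its moment of order $a_iq$ rather than $q$.

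\subsection{Phase Transition}

The entries of $M_q$ are nondecreasing in $\beta$, and its off-diagonal entries are nonnegative. Also $L^-$ is positive semidefinite. Hence $\Theta$ is nondecreasing in $\beta$. Define
\[
\beta_c=\sup\{\beta>0:\Theta(\beta)<0\},\qquad\sup\emptyset=0.
\]

\begin{theorem}[Sharp Threshold]\label{sharp}
Fix $\alpha\in(0,1)\setminus\{1/2\}$, $K$, and $\eps>0$. There are $n_0$ and $\delta>0$ such that the following holds for every network with $n\ge n_0$ nodes satisfying Assumption \ref{dense}, every assignment of signs, and every $\beta\in[\eps,1/\eps]$.
\begin{itemize}
\item[(i)] If $\beta\le\beta_c-\eps$, then $\gamma\le-\delta$. Beliefs converge almost surely from every initial value.
\item[(ii)] If $\beta\ge\beta_c+\eps$, then $\gamma\ge\delta$. From every initial value outside $\mathbb R\one$, almost surely $\max_{i,j}|x_i(t)-x_j(t)|\to\infty$.
\end{itemize}
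\end{theorem}

\subsection{Examples}

Both examples use uniform selection on the complete graph, with $\alpha\ne1/2$ and $n\to\infty$.

\begin{example}[Random Signs and Two Camps]\rm
Divide the nodes into two equal camps. Make each edge negative independently, with probability $p_{\rm in}$ inside a camp and $p_{\rm out}$ across. Let $p=(p_{\rm in}+p_{\rm out})/2\in(0,1)$. In probability, $\max_i|\nu_i-p|\to0$ and $\|R^--\E R^-\|\to0$. Hence
\[
qg(q)\to(1-p)[(1-\alpha)^q+\alpha^q]+p[(1+\beta)^q+\beta^q]-1,\qquad m\to(\alpha+\beta)\max\{p,p_{\rm out}\}-\alpha.
\]
Define $p_c$ by
\[
\frac{p_c}{1-p_c}=\max_{1\le q\le2}\frac{1-\alpha^q-(1-\alpha)^q}{(1+\beta)^q+\beta^q-1}.
\]
Bernoulli's inequality gives $p_c<\alpha/(\alpha+\beta)$. With probability tending to one over the signs, beliefs converge almost surely if $p<p_c$ and $p_{\rm out}<\alpha/(\alpha+\beta)$. They diverge almost surely if either inequality is strictly reversed.

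The case $p_{\rm in}=p_{\rm out}$ is the Erd\H{o}s--R\'enyi example of \cite{S}, where the threshold for the mean is $\alpha/(\alpha+\beta)$. The mean-square condition of \cite{S} corresponds to $q=2$. For large $\beta$ these two densities have orders $\beta^{-1}$ and $\beta^{-2}$. The almost sure threshold has neither order. The maximum above is attained at $q-1\sim1/\log\beta$, and
\[
p_c\sim\frac{-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)}{2e\,\beta\log\beta}\qquad(\beta\to\infty).
\]
\end{example}

\begin{example}[A Hostile Minority]\rm
Fix $a\in[0,1)$ and $\nu\in(0,1)$. Let each of $\lceil n^a\rceil$ nodes have $(\nu+o(1))n$ enemies, and let all edges among the other nodes be positive. The off-diagonal entries that touch the minority have Frobenius norm $o(1)$. Hence
\[
m\to-\alpha,\qquad g(q)\to\max\Big\{\frac{(1-\alpha)^q+\alpha^q-1}{q},\ f(\nu,aq)\Big\}.
\]
The first term in the maximum has the sign of $1-q$. So the limit of $\Gamma$ has the sign of $f(\nu,a)$, and
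\[
\beta_c\to\Big(\frac{1-(1-\nu)(1-\alpha)^a}{\nu}\Big)^{1/a}-1.
\]
At $a=0$ this reads $(1-\alpha)^{-(1-\nu)/\nu}-1$. The threshold for the mean tends to the smaller value $\alpha(1-\nu)/\nu$, whatever $a$ is. For $\alpha=1/3$ and $\nu=1/5$, the mean diverges beyond $\beta=4/3$. Sample paths converge up to $\beta\approx2.01$ when the minority has $\sqrt n$ members, and up to $\beta\approx4.06$ when it has one.
\end{example}

\section{Robustness to Negative Links}

The value $\alpha=1/2$ must be excluded above. At this value a product of positive updates can equal $U$, for instance when the positive graph has a spanning hypercube. Beliefs then converge almost surely for all $\beta$ \cite[Propositions 4 and 5]{S}. Shi et al.\ conjectured that such a product is also necessary for this robustness. The next theorem confirms this. It does not use Assumption \ref{dense}.

\begin{theorem}[Robustness]\label{robust}
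Let $\mathsf G$ be connected with at least one negative edge, and let $\alpha\in(0,1)$. Let $\mathcal C$ be the set of $\beta\ge0$ for which beliefs converge almost surely from every initial value. If some product of matrices $W_e$ of positive edges equals $U$, then $\mathcal C=[0,\infty)$. Otherwise $\mathcal C$ has finite Lebesgue measure.
\end{theorem}

\section{Conclusions}

Under Assumption \ref{dense}, and for $\alpha\neq1/2$, the almost sure behavior of a large signed network is decided by one restricted eigenvalue of the mean dynamics and by the matrices $M_q$. The transition is asymptotically sharp for every sign pattern, and the size of a hostile minority enters on a logarithmic scale. Theorems \ref{rate} and \ref{sharp} do not decide the outcome inside the critical window. They also do not cover gains that grow with $n$, or sparse networks. In sparse networks we expect the positions of the hostile nodes to matter as well as their number.

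\section*{Appendix: Proofs of Statements}

In Parts A--E, Assumption \ref{dense} holds, $\alpha\ne1/2$ is fixed, $\beta$ ranges over a fixed compact subset of $(0,\infty)$, and $n$ is large. The positive constants $c,C$ may change from line to line. They may depend on these data and on parameters declared fixed. They never depend on $n$, the network, the signs, or time.

The function $f$ is Lipschitz on $[0,1]\times[0,2]$ and nondecreasing in both arguments. Put $h(q)=\max_if(\nu_i,a_iq)$. Then $h$ is nondecreasing and $h\le g$.

Let $C_0$ bound $|g|$ on $[1,2]$. The row sums of $M_q$ tend to one uniformly as $q\to0$. Fix $q_0\in(0,1)$ such that $4q_0C_0\le1$ and these row sums are at least $1/2$ for $q\le q_0$. Then $g\ge2C_0$ on $(0,q_0]$. So the infima defining $\Gamma$ and
\[
g_*:=\inf_{0<q\le2}g(q)
\]
are attained in $[q_0,2]$, where $g$ is uniformly Lipschitz.

The diagonal entries of $\bar M$ are $f(\nu_i,1)$, and $a_i=1-o(1)$ for $i>n/\log n$. Replacing the entries of $z$ by their absolute values in the definition of $m$ gives
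\begin{equation}\label{mg}
m\le g(1)+o(1).
\end{equation}

\subsection*{A. The Branching Approximation}

Let $\Pi_i(t)$ be the product of $1-\theta_e$ over the rings at node $i$ up to time $t$. Then $\E\Pi_i(t)^s=e^{tsf(\nu_i,s)}$. Moreover $\log\Pi_i(t)$ has mean $tf(\nu_i,0)$ and variance at most $Ct$. For the initial value $x$, write $x_i(t)=\Pi_i(t)x_i+J_i(t)$.

The \emph{tree from $i$} is a branching process whose particles have a type in $\sV$ and a real weight. It starts from the particle $(i,1)$. At rate $r_{jk}$, a particle $(j,w)$ becomes $(j,(1-\theta_{jk})w)$ and gives birth to $(k,\theta_{jk}w)$. The number of particles is a Yule process of rate one. The weight of the initial particle has the law of $\Pi_i(t)$, and we denote it in the same way. Summing over the particles $(j,w)$ at time $t$, put
\[
Z_{i,p}(t)=\sum|w|^p,\qquad X_i(t)=\sum wx_j.
\]
Then $\E Z_{i,p}(t)=[e^{t\hat M_p}\one]_i$, where $\hat M_p$ is $M_p$ with every $a_i$ replaced by $1$. Note that $\hat M_p\ge M_p$ entrywise.

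\begin{lemma}\label{crude}
For $0<p\le2$,
\[
\E\|\Phi_tx\|_p^{2p}\le e^{Ct}\|x\|_p^{2p},\qquad\E Z_{i,p}(t)^2\le e^{Ct},\qquad\E|J_i(t)|^p\le e^{Ct}\|x\|_p^p/n.
\]
\end{lemma}
\pf A ring of $\{i,j\}$ changes $\|x\|_p^p$ by at most $C(|x_i|^p+|x_j|^p)$. It replaces $J_i$ by $(1-\theta_{ij})J_i+\theta_{ij}x_j$. A birth changes $Z_{i,p}$ by at most $C|w|^p$. Now use $\sum_jr_{ij}\le1$, $r_{ij}\le K/n$, and Gronwall's inequality. \epf

\begin{lemma}\label{couple}
Take at most four distinct nodes. Their columns $\Phi_te_i$ can be coupled with independent trees so that, outside an event of probability $e^{Ct}/n$, all particles have distinct types and each column equals $\sum we_j$, summed over its tree. The beliefs $x_i(t)$ of these nodes are within total variation distance $e^{Ct}/n$ of independent variables $X_i(t)$.
\end{lemma}
\pf The two processes make the same transitions until a birth lands on an occupied type, or an edge between two occupied nodes rings. With $k$ particles this has rate at most $2Kk^2/n$, and $\E k^2\le Ce^{2t}$. The $W_e$ are symmetric and the clocks are reversible in time, so $\Phi_t'$ has the law of $\Phi_t$. This gives the second statement. \epf

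These two lemmas remain true if some clocks are switched off.

\begin{lemma}\label{regen}
There is $c>0$ such that, in the tree from any node, a randomized rule selects with probability exactly $c$ a particle at time $1$ with $|w|\ge c$. Given selection, its type is uniform on $\sV$.
\end{lemma}
\pf Since $|Re_i|^2\le K/n$, the spectral gap gives
\[
\big|[R((I+R)/2)^LR]_{ij}-1/n\big|\le(K/n)(1-1/(2K))^L.
\]
So $\sum_{l=2}^{L+2}[R^l]_{ij}\ge1/(2n)$ for a constant $L$. Consider the event that there are exactly $l$ births by time $1$, each from the youngest particle, and that the last has type $j$. Its probability is at least $e^{-l-1}[R^l]_{ij}/l!$, and on it the youngest particle has $|w|\ge\min\{\alpha,\beta\}^l$. These events are disjoint. Thin them so that all $j$ have the same probability. \epf

Call $x$ \emph{$\kappa$-split} if there are two sets of at least $\kappa n$ nodes each, such that $x_i-x_j\ge\kappa$ whenever $i$ is in the first and $j$ is in the second.

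\begin{lemma}\label{anti}
Fix $\kappa>0$ and let $x$ be $\kappa$-split. The following hold for all $i\in\sV$, $t\ge0$ and $y\in\mathbb R$.
\begin{itemize}
\item[(i)] Given the tree up to time $t$, we have $|X_i(t+2)-y|\ge cZ_{i,2}(t)^{1/2}$ with probability at least $c$.
\item[(ii)] For each $\delta>0$ there are constants $t_0\in\mathbb N$ and $c_0>0$ with $\Prob(|X_i(t+t_0)-y|\le c_0\Pi_i(t))\le\delta$.
\end{itemize}
\end{lemma}
\pf Clip $x$ to an interval of length $\kappa$ that separates the two sets. The spectral gap gives $\sum_er_e\min\{|b_e'x|,\kappa\}^2\ge cn$. Hence at least $cn$ nodes $j$ satisfy $\sum_kr_{jk}1\{|x_j-x_k|\ge c\}\ge c$. For such $j$, comparing no birth with exactly one birth shows that $\sup_y\Prob(|X_j(1)-y|\le c)\le1-c$. For arbitrary $j$, apply Lemma \ref{regen} and condition on everything except the subtree of the selected particle. This gives $\sup_y\Prob(|X_j(2)-y|\le c)\le1-c$.

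Condition on the tree up to time $t$, with weights $w_l$. Let $X,\tilde X$ be conditionally independent copies of $X_i(t+2)$. Then $X-\tilde X$ has the law of $\sum_l\sigma_lw_l\zeta_l$. Here all the variables are independent, the $\sigma_l$ are fair signs, $\zeta_l\ge0$, and $\Prob(\zeta_l\ge c)\ge c$.

(i) With probability at least $c/2$ we have $\sum_lw_l^21\{\zeta_l\ge c\}\ge cZ_{i,2}(t)/2$. Apply the Paley--Zygmund inequality to the signs. Then use $\Prob(|X-\tilde X|\ge2d)\le2\Prob(|X-y|\ge d)$.

(ii) Given $k$, choose $t_0$ large and then $c_1$ small. With probability at least $1-\delta/2$, there are $k$ particles with $|w|\ge c_1$ at time $t_0-2$. Erd\H{o}s' inequality \cite{Er} states that a sum with fair signs and $k$ coefficients of modulus above $d$ lies in $[-d,d]$ with probability $O(k^{-1/2})$. So on this event, with $t=t_0-2$ above and $c_0$ small,
\[
\sup_y\Prob(|X-y|\le c_0)^2\le\Prob(|X-\tilde X|\le2c_0)\le Ck^{-1/2}.
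\]
For large $k$ this gives $\sup_y\Prob(|X_i(t_0)-y|\le c_0)\le\delta$. Finally, the initial particle contributes to $X_i(t+t_0)$ the product of $\Pi_i(t)$ and an independent copy of $X_i(t_0)$. Condition on everything but this copy. \epf

We use the following known result \cite{DS,CR}. Consider a single-type multiplicative branching process in discrete time, with positive weights and finitely many possible broods. Let $\psi(p)=\log\E\sum w^p$, summed over one brood, and assume $\psi(0)>0$. Then the process survives with positive probability, and almost surely on survival
\begin{equation}\label{free}
\frac1k\log\sum_{\text{generation }k}w^q\ \longrightarrow\ q\inf_{0<p\le q}\frac{\psi(p)}p.
\end{equation}

\begin{lemma}\label{grow}
Fix $c_1,\eps,\delta>0$. There are arbitrarily large integers $T$, independent of the network and of $q\in[q_0,2]$, with the following property. If
\begin{equation}\label{first}
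\frac1n\sum_i\E Z_{i,p}(t)\ge c_1e^{pg_*t}\qquad\text{for all }p\in[q_0,q],\ t\ge0,
\end{equation}
then $\Prob(Z_{i,q}(T)\ge e^{q(g_*-\eps)T})\ge1-\delta$ for every $i$.
\end{lemma}
\pf Start from a uniform type, run for an integer time $\ell$, and apply Lemma \ref{regen} to each particle. Give each selected particle the nominal weight $c|w|$, where $w$ is the weight of its ancestor at time $\ell$. The selected types are independent, uniform, and independent of the nominal weights. Iteration therefore embeds a single-type process in the tree. It has
\[
\psi(p)\ge pg_*\ell-C\ \text{ on }[q_0,q],\qquad\psi(p)\ge\ell/2-C\ \text{ on }[0,q_0],
\]
with $C$ independent of $\ell$.

Discard the brood if more than $k_1$ births occur before time $\ell$. Round the weights down to powers of two. By discarding at random, round the probabilities of nonempty broods down to multiples of $1/k_2$. By Lemma \ref{crude}, we can choose $k_1,k_2$ in terms of $\ell$ so that only the constant $C$ changes. The law of the brood now belongs to a finite list, independent of the network.

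For large $\ell$ the limit in (\ref{free}) exceeds $q(g_*-\eps/2)(\ell+1)$. Hence there is $c_2>0$ such that, for all large $k$, the sum in (\ref{free}) exceeds $e^{q(g_*-\eps/2)k(\ell+1)}$ with probability at least $c_2$.

To raise this probability, first run the tree from $i$ for a constant time. With probability $1-\delta/2$ this produces any prescribed number of particles, with weights bounded below by a constant. By Lemma \ref{regen}, each of them independently starts a successful embedded process with probability at least $cc_2$. For large $k$ the initial constants are absorbed. \epf

\subsection*{B. The Upper Bound}

Fix $\eps>0$. Fix $\eta\le1/2$, the reciprocal of an integer, such that $|f(\nu,s)-f(\nu,\tilde s)|\le\eps/4$ whenever $|s-\tilde s|\le4\eta$. Let $\sB=\{i:i>n^{1-\eta}\}$. Let $\Psi_t$ be the product of the updates on edges inside $\sB$. Let $\bar M_\sB$ be its mean generator on $\mathbb R^\sB$, and let $m_\sB$ be the top eigenvalue of $\bar M_\sB$ on vectors of zero sum. Then
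\begin{equation}\label{mB}
m-o(1)\le m_\sB\le\max\{m,\ h(1)+\eps/4\}+o(1).
\end{equation}
Indeed, $\bar M_\sB$ differs from the principal submatrix of $\bar M$ by $O(n^{-\eta})$ on the diagonal. This gives the first inequality, and it bounds the diagonal by $h(1)+\eps/4+o(1)$. For the second inequality, the off-diagonal entries in rows or columns $i\le n/\log n$ have Frobenius norm $o(1)$. Also, the part of a unit vector $z\perp\one$ on $\{i>n/\log n\}$ is within $o(1)$ of a vector of zero sum on that set.

In Lemmas \ref{bulk} and \ref{full}, $q\in[q_0,2]$ and $\lambda$ is a bounded number such that
\begin{equation}\label{hyp}
\lambda\ge g(q)+\eps,\qquad\text{and}\quad\lambda\ge m_\sB\ \text{ if }q>1.
\end{equation}
Put $\mathcal X=\mathbb R^n$ if $q\le1$, and $\mathcal X=\one^\perp$ if $q>1$.

\begin{lemma}\label{bulk}
If $x\in\mathcal X$ is supported on $\sB$, then $\E\|\Psi_tx\|_q^q\le Ce^{(q\lambda+n^{-c})t}\|x\|_q^q$ for all $t\ge0$.
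\end{lemma}
\pf Step 1. Let $M=\Delta+Q$ be symmetric, where $\Delta$ is diagonal with entries at most $\mu-c$, and $|Q_{ij}|\le C/n$. Let $F$ be the identity or the centering projection. Suppose that $F$ commutes with $M$ and that the eigenvalues of $M$ on its range are at most $\mu$. Then
\begin{equation}\label{semi}
\|e^{tM}Fy\|_p\le Ce^{\mu t}\|y\|_p\qquad(1\le p\le2).
\end{equation}
This follows from $e^{tM}F=Fe^{t\Delta}+\int_0^te^{(t-\tau)M}FQe^{\tau\Delta}d\tau$, together with $|Qy|\le Cn^{1/2-1/p}\|y\|_p$ and $\|y\|_p\le n^{1/p-1/2}|y|$.

Let $\hat M^\sB_q$ be the analogue of $\hat M_q$ for the clocks inside $\sB$. By the choice of $\eta$, its top eigenvalue is at most $q(\lambda-\eps/2)$, and hence so is its diagonal. By (\ref{semi}),
\begin{equation}\label{treeup}
\|e^{t\hat M^\sB_q}e_i\|_1\le Ce^{q(\lambda-\eps/4)t}.
\end{equation}
For $q\le1$, subadditivity of $|\cdot|^q$ shows that the vector $y=(\E|[\Psi_tx]_i|^q)_i$ satisfies $\dot y\le\hat M^\sB_qy$. So (\ref{treeup}) proves the lemma in this case.

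Step 2. Let $q>1$ and $\bar x(t)=e^{t\bar M_\sB}x$. The diagonal of $\bar M_\sB$ is at most $\lambda-\eps/2$, because $h(1)\le g(q)$. So (\ref{semi}) gives $\|\bar x(t)\|_q\le Ce^{\lambda t}\|x\|_q$. We use the standard inequality
\begin{equation}\label{smooth}
|y+d|^q\le|y|^q+q\,{\rm sgn}(y)|y|^{q-1}d+2|d|^q\qquad(1<q\le2).
\end{equation}
Differentiate $\tau\mapsto\E\|\Psi_\tau\bar x(t-\tau)\|_q^q$ using the backward equation, and apply (\ref{smooth}) in each coordinate. The linear terms cancel, since $\bar M_\sB=\sum_{e\subset\sB}r_e(W_e-I)$. Hence
\begin{equation}\label{duh}
\E\|\Psi_tx\|_q^q\le\|\bar x(t)\|_q^q+2\int_0^t\sum_{e\subset\sB}r_e|\theta_eb_e'\bar x(t-\tau)|^q\,\E\|\Psi_\tau b_e\|_q^q\,d\tau.
\end{equation}

Step 3. Let $\phi(t)$ be the supremum of $e^{-q\lambda t}\E\|\Psi_tx\|_q^q/\|x\|_q^q$ over the admissible $x\ne0$. Let $\chi(t)=e^{-q\lambda t}\max_{e\subset\sB}\E\|\Psi_tb_e\|_q^q$. By (\ref{duh}), $\phi(t)\le C+C\int_0^t\chi$. Lemmas \ref{crude} and \ref{couple}, the Cauchy--Schwarz inequality and (\ref{treeup}) give
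\[
\chi(\tau)\le Ce^{-\eps\tau/4}+Ce^{C\tau}n^{-1/2}.
\]
Take $t_1=c\log n$ with $c$ small. Then $\int_0^{t_1}\chi\le C$ and $\chi(t_1)\le n^{-c}$, with a smaller $c$. For $\tau>t_1$ the Markov property gives $\chi(\tau)\le\chi(t_1)\phi(\tau-t_1)$. Thus $\phi(t)\le C+Cn^{-c}\int_0^t\phi$, and Gronwall's inequality applies. \epf

We now restore the most hostile nodes, measuring smaller groups with smaller exponents. For $0\le k<1/\eta$ put
\[
\sA_k=\{i:(k-1)\eta<a_i\le k\eta\},\qquad s_k=(k+1)\eta q.
\]
These sets partition $\sV\setminus\sB$. We have $|\sA_k|\le n^{k\eta}$, $s_k\le q$, and $f(\nu_i,s_k)\le\lambda$ on $\sA_k$. With $\omega=n^{\eta/4}$, define
\[
N(x)=\max\Big\{\|x\|_q,\ \max_k\omega\|x_{\sA_k}\|_{s_k}\Big\}.
\]
The function $N^{s_0}$ is subadditive, and $n^{-C}|x|\le N(x)\le n^C|x|$.

\begin{lemma}\label{full}
Let $x,y\in\mathcal X$, with $y$ supported on $\sB$. For all $t\ge0$,
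\begin{align}
\E N(\Phi_tx)^{s_0}&\le C^{1+t/\log n}e^{s_0\lambda t}N(x)^{s_0},\label{up1}\\
\E N((\Phi_t-\Psi_t)y)^{s_0}&\le n^{-c}C^{1+t/\log n}e^{s_0\lambda t}\|y\|_q^{s_0}.\label{up2}
\end{align}
\end{lemma}
\pf Lemma \ref{crude} and Jensen's inequality give
\begin{equation}\label{inflow}
\omega^{s_k}\sum_{i\in\sA_k}\E|J_i(t)|^{s_k}\le\omega^2n^{k\eta}e^{Ct}n^{-(k+1)\eta}\|x\|_q^{s_k}=e^{Ct}n^{-\eta/2}\|x\|_q^{s_k}.
\end{equation}
Let $d=(\Phi_t-\Psi_t)y$. A ring of $e$ replaces $d$ by $W_ed$, with the additional term $(W_e-I)\Psi_ty$ when $e\not\subset\sB$. Each node of $\sB$ meets $\sV\setminus\sB$ at rate at most $Kn^{-\eta}$. So Gronwall's inequality gives $\E\|d\|_q^q\le e^{Ct}n^{-\eta}\|y\|_q^q$. Outside $\sB$, the coordinates of $d$ are the $J_i(t)$ for the initial value $y$. This proves (\ref{up2}) for $t\le t_1=c\log n$, with $c$ small.

Now let $N(x)=1$. Take $y=x_\sB$, centered on $\sB$ if $q>1$. Then $\|x-y\|_q\le C/\omega$. Write
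\[
\Phi_tx=\Psi_ty+(\Phi_t-\Psi_t)y+\Phi_t(x-y).
\]
Lemmas \ref{crude} and \ref{bulk} and the bound on $d$ give $\E\|\Phi_tx\|_q^q\le Ce^{q\lambda t}$ for $t\le t_1$, after decreasing $c$. By (\ref{inflow}) and the formula for $\E\Pi_i^{s_k}$, also $\E(\omega\|x_{\sA_k}(t)\|_{s_k})^{s_k}\le Ce^{s_k\lambda t}$. The number of groups is fixed, so Jensen's inequality gives (\ref{up1}) for $t\le t_1$.

For general $t$, cut $[0,t]$ into $\lceil t/t_1\rceil$ intervals of length at most $t_1$. Iteration gives (\ref{up1}). Next write $\Phi_t-\Psi_t$ as a telescoping sum. Each term uses $\Psi$ before one interval, $\Phi-\Psi$ on it, and $\Phi$ after it. The three factors are independent. Lemma \ref{bulk}, the short-time case of (\ref{up2}), and (\ref{up1}) then give (\ref{up2}). \epf

Choose $q$ attaining the minimum that defines $\Gamma$, and let $\lambda=\Gamma+\eps$. Then (\ref{hyp}) holds, by (\ref{mB}) and because $h(1)\le g(q)$ for $q\ge1$. So (\ref{up1}) gives $\gamma\le\lambda+C/\log n$. Since $\eps$ is arbitrary,
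\begin{equation}\label{upper}
\gamma\le\Gamma+o(1).
\end{equation}

\subsection*{C. Growth from Fluctuations and Minorities}

\begin{lemma}\label{low1}
$\gamma\ge g_*-o(1)$.
\end{lemma}
\pf Fix $\eps>0$. Suppose that $\gamma<g_*-4\eps$ along a sequence of networks with $n\to\infty$.

\medskip\noindent Step 1. We choose a measure of disagreement. Let $q$ be the largest point of $[q_0,2]$ with $h(q)\le g_*-\eps$, or $q_0$ if there is none.

We check (\ref{first}). For $p=q_0$ it follows from the row sums. For $q_0<p\le q$, the top eigenvalue of $M_p$ exceeds every diagonal entry by at least $p\eps$. A nonnegative unit top eigenvector $z$ therefore has $z_i\le C/\sqrt n$, and so $\one'z\ge c\sqrt n$. Hence
\[
\one'e^{t\hat M_p}\one\ge\one'e^{tM_p}\one\ge cne^{pg_*t}.
\]

If $q<2$, then $f(\nu_k,a_kq)\ge g_*-\eps$ for some $k$. By the monotonicity and Lipschitz continuity of $f$, we can choose a set $\sA$ and an exponent $s\in[c,q]$ of one of three kinds:
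\begin{itemize}
\item[(a)] $\sA=\sV$ and $s=q=2$;
\item[(b)] $\sA=\{1,\dots,k\}$ and $s=a_kq$, with $f(\nu_i,s)\ge g_*-\eps$ on $\sA$;
\item[(c)] $\sA=\{1\}$ and $s=q$, with $f(\nu_1,0)\ge g_*-2\eps$.
\end{itemize}
Kind (c) is used when $a_k$ is below a small constant. Pass to a subsequence on which the kind is fixed. For kinds (a) and (b) we have $|\sA|=n^{s/q}\to\infty$. For these kinds, (\ref{first}) and $Z_{i,2}\ge\Pi_i^2$ respectively give
\begin{equation}\label{Amom}
\frac1{|\sA|}\sum_{i\in\sA}\E Z_{i,2}(t)^{s/2}\ge ce^{s(g_*-\eps)t}.
\end{equation}
Define
\[
D_{\sS,p}(x)=\Big(\frac1{n|\sS|}\sum_{i\in\sS}\sum_{j\in\sV}|x_i-x_j|^p\Big)^{1/p},\qquad D=\max\{D_{\sV,q},D_{\sA,s}\}.
\]
These functions are unchanged when a multiple of $\one$ is added. If $x$ has median zero, then $|\sS|^{-1}\|x_\sS\|_p^p\le2D_{\sS,p}(x)^p$.

\medskip\noindent Step 2. We show that
\begin{equation}\label{tail}
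\E D(\Phi_tx)^{-q}\le e^{Ct}D(x)^{-q}.
\end{equation}
By homogeneity and Gronwall's inequality, it suffices to prove $\sum_er_e(D(W_ex)^{-q}-1)\le C$ when $D(x)=1$ and $x$ has median zero. A ring of $e=\{i,j\}$ changes $D_{\sA,s}^s$ by at most
\begin{equation}\label{jump}
C\Big(\frac{|e\cap\sA|}{|\sA|}+\frac1n\Big)(1+|x_i|^s+|x_j|^s).
\end{equation}
The same holds with $(\sV,q)$ in place of $(\sA,s)$. Summing gives $\sum_er_e(1-D(W_ex))^+\le C$. This handles all edges for which $D(W_ex)$ is bounded below by a constant.

Put $\rho=n^{-1/q}\|x\|_q$. Up to constants, $D_{\sV,q}(y)$ equals $n^{-1/q}\min_\mu\|y-\mu\one\|_q$. Since $W_e^{-1}$ is bounded and fixes $\one$, we have $D(W_ex)\ge c\rho$ for all $e$. So we may assume that $\rho$ is small. Then $D_{\sA,s}(x)=1$, and the kind is (b) or (c).

For kind (b), every coordinate satisfies $|x_i|^s\le\rho^s|\sA|$. So (\ref{jump}) is at most $1/2$ for all edges. For kind (c), $|x_1|\ge c$. Then $D(W_ex)$ is bounded below unless $e=\{1,j\}$ with $|x_j|$ above a positive constant. Such edges have total rate at most $C\rho^q$, and for them $D(W_ex)^{-q}\le C\rho^{-q}$. This proves (\ref{tail}).

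\medskip\noindent Step 3. Suppose that every $x$ with $D(x)=1$ had an integer $T\in[1,n]$ with
\begin{equation}\label{gain}
\E\log D(\Phi_Tx)\ge(g_*-4\eps)T.
\end{equation}
We could then use the least such $T$ repeatedly along the trajectory. The strong law for martingale differences of bounded variance, with (\ref{as}), would give $\gamma\ge g_*-4\eps$. So each network in the sequence has a vector $x$, with $D(x)=1$ and median zero, for which (\ref{gain}) fails for every such $T$.

By (\ref{tail}), the negative part of $\log D(x(T))$ has second moment at most $CT^2$. To reach a contradiction it is therefore enough to find, for each $\delta>0$, a fixed integer $T$ such that
\begin{equation}\label{goal}
\Prob\big(D(x(T))\ge e^{(g_*-3\eps)T}\big)\ge1-7\delta
\end{equation}
for infinitely many $n$. After passing to a subsequence, one of the following three cases holds. In each, $T$ is chosen large first and then $n\to\infty$.

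\medskip\noindent{\it Case 1: $x$ is $\kappa$-split for a fixed $\kappa>0$.} For kinds (a) and (b), let $T=t+2$. Average $\min\{|x_i(T)-x_j(T)|^s,\Omega\}$ over $i\in\sA$ and $j\in\sV$, with $\Omega$ large in terms of $t$. By Lemmas \ref{crude}, \ref{couple}, \ref{anti}(i) and (\ref{Amom}), this average has mean at least $ce^{s(g_*-\eps)t}$. By Lemma \ref{couple} its variance is $o(1)$. This gives (\ref{goal}).

For kind (c), let $T=t+t_0$. Lemmas \ref{couple} and \ref{anti}(ii), and Chebyshev's inequality for $\log\Pi_1(t)$, give
\[
\Prob\big(|x_1(T)-x_j(T)|\le2^{1/q}e^{(g_*-3\eps)T}\big)\le3\delta\qquad(j\ne1).
\]
By Markov's inequality, with probability at least $1-7\delta$ this event occurs for at most half of the nodes $j$. This gives (\ref{goal}).

\medskip
If Case 1 holds along no subsequence, then, the median being zero, there are $\delta_n\to0$ such that $\sS=\{i:|x_i|>\delta_n\}$ has $o(n)$ elements.

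\medskip\noindent{\it Case 2: $|\sS|=o(n)$ and $\|x\|_q^q\ge\kappa n$ for a fixed $\kappa>0$.} Take $T$ from Lemma \ref{grow}. Call $i\in\sS$ good if $\|\Phi_Te_i\|_q\ge e^{(g_*-\eps)T}$ and the support of $\Phi_Te_i$ is disjoint from that of $\Phi_Te_j$ for every other $j\in\sS$. By Lemma \ref{couple} and a union bound, $i$ is good with probability at least $1-\delta-o(1)$. So with probability at least $1-3\delta$, the good nodes carry half of $\|x_\sS\|_q^q$. On that event,
\[
\|\Phi_Tx_\sS\|_q^q\ge\tfrac14\kappa n\,e^{q(g_*-\eps)T}.
\]
The support of $\Phi_Tx_\sS$ has expected size at most $e^T|\sS|=o(n)$. So $D_{\sV,q}(\Phi_Tx_\sS)^q\ge\|\Phi_Tx_\sS\|_q^q/(2n)$ with probability $1-o(1)$. By Lemma \ref{crude}, $D_{\sV,q}(\Phi_T(x-x_\sS))\to0$ in probability. This gives (\ref{goal}).

\medskip\noindent{\it Case 3: $\|x\|_q^q=o(n)$.} The kind is (b) or (c), and $\|x_\sA\|_s^s\ge c|\sA|$. By Lemma \ref{crude}, $\max_i\E|J_i(T)|^s$ and $\E\|x(T)\|_s^s/n$ tend to zero. Hence, up to an error that tends to zero in probability,
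\[
D(x(T))^s\ge\frac c{|\sA|}\sum_{i\in\sA}|x_i|^s\,\Pi_i(T)^s.
\]
For kind (b), the coefficients satisfy $|x_i|^s/|\sA|\le(\|x\|_q^q/n)^{s/q}\to0$. Two variables $\Pi_i(T)^s$ share only one clock, so their covariance is $O(1/n)$ for fixed $T$. The right side thus has variance $o(1)$ and mean at least $ce^{s(g_*-\eps)T}$. For kind (c), apply Chebyshev's inequality to $\log\Pi_1(T)$. In both cases (\ref{goal}) follows. \epf

\subsection*{D. Growth of a Collective Mode and Proof of Theorem \ref{rate}}

\begin{lemma}\label{low2}
Fix $\eps>0$. If $m\ge g(q)+2\eps$ for some $q\in[1,2]$, then $\gamma\ge m-o(1)$.
\end{lemma}
\pf By (\ref{mg}) and the Lipschitz continuity of $g$, we have $q\ge1+c$. Use Part B with $\lambda=m_\sB$. By (\ref{mB}), $\lambda\ge m-o(1)$ and (\ref{hyp}) holds. Put $t=\ell\log n$ with $\ell$ fixed. The constants below do not depend on $\ell$, although the required size of $n$ does.

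\medskip\noindent Step 1. We follow a top eigenvector. Let $\bar M_\sB v=\lambda v$, where $v$ is supported on $\sB$, $v\perp\one$ and $|v|^2=n$. The diagonal of $\bar M_\sB$ is at most $\lambda-\eps/2$, so $|v_i|\le C$. Put $u(\tau)=e^{-\lambda\tau}\Psi_\tau v$. By Lemma \ref{bulk}, $\E\|u(\tau)\|_q^q\le Cn$ for $\tau\le t$. The process $v'u(\tau)/n$ is a martingale that starts at $1$. So (\ref{smooth}) gives
\[
\E\big|v'u(t)/n-1\big|^q\le2\int_0^t\sum_{e\subset\sB}r_e\,\E\big|\theta_e(b_e'v)(b_e'u(\tau))/n\big|^qd\tau\le Ctn^{1-q}\to0.
\]
Let $\tilde u=e^{-\lambda t}\Phi_tv$. By (\ref{up2}), $n^{-1/q}\|\tilde u-u(t)\|_q\to0$ in probability. So with probability at least $1/2$, we have $\|\tilde u\|_q^q\le Cn$ and $v'\tilde u\ge n/2$. As $\tilde u\perp\one$, its positive and negative parts then both have mass at least $cn$. H\"older's inequality shows that $\tilde u$ is $\kappa$-split for a constant $\kappa$. By Lemmas \ref{couple} and \ref{anti}(i), the vector $u^*=e^{-\lambda t}\Phi_{t+2}v$ satisfies
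\begin{equation}\label{edge}
\Prob(|b_e'u^*|\ge c)\ge c\qquad\text{for every edge }e.
\end{equation}

\medskip\noindent Step 2. We pass to an arbitrary unit vector $x\perp\one$. Put $T=t+3$. By transposition, $e^{-\lambda t}v'\Phi_Tx$ has the law of $Y=(u^*)'\Phi_1x$, with $u^*$ and $\Phi_1$ independent.

The sorted coordinates of $x$ have a gap of size at least $n^{-3/2}$. By the spectral gap, the edges that cross it have total rate $\rho\ge1/(2K)$. Choose one such edge $e$ with probability $r_e/\rho$. Add a ring of $e$, at a uniform time, to the clocks that define $\Phi_1$. Let $Y^+$ be the resulting value of $Y$.

With probability at least $e^{-2}$, no original ring touches an endpoint of $e$. In that case $|Y^+-Y|=|\theta_e||b_e'u^*||b_e'x|$. So by (\ref{edge}), with $d=cn^{-3/2}$,
\[
\Prob(|Y|\ge d)+\Prob(|Y^+|\ge d)\ge c.
\]
The density of the modified clocks with respect to the original ones is the number of rings across the gap, divided by $\rho$. Its second moment is $1+1/\rho\le C$. Thus the second probability is at most $C\Prob(|Y|\ge d)^{1/2}$. We conclude that, for a constant $c_1>0$,
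\begin{equation}\label{succ}
\Prob\big(|\Phi_Tx|\ge n^{-2}e^{\lambda T}\big)\ge c_1.
\end{equation}

\medskip\noindent Step 3. We restart after each failure. Let $\xi(\tau)=\log|\Phi_\tau x|-\lambda\tau$. Let $\sigma$ be the first time at which $\xi\le-C_1\log n$. The strong Markov property and (\ref{up1}) give
\[
\Prob(\sigma\le T,\ \xi(T)\ge-2\log n)\le C^{2+\ell}n^{C-s_0(C_1-2)}.
\]
This tends to zero for a large constant $C_1$. By (\ref{succ}), $\Prob(\sigma>T)\ge c_1/2$ for every $x$. The jumps of $\xi$ are bounded because $\alpha\ne1/2$. Restarting at each such drop, we obtain
\[
\Prob\big(\xi(T)\le-k(C_1+1)\log n\big)\le(1-c_1/2)^k,\qquad k\ge1.
\]
Hence $\E\xi(T)\ge-C\log n$ for every unit vector $x\perp\one$. Summing over consecutive intervals of length $T$ gives $\gamma\ge\lambda-C/\ell$. Since $\ell$ is arbitrary, the lemma follows. \epf

We now prove Theorem \ref{rate}. The upper bound is (\ref{upper}). Fix $\eps>0$. If $\Gamma\le g_*+2\eps$, then Lemma \ref{low1} gives $\gamma\ge\Gamma-2\eps-o(1)$. Otherwise the definition of $\Gamma$ forces $g_*=g(q)$ for some $q\in[1,2]$, and $m\ge\Gamma>g(q)+2\eps$. Lemma \ref{low2} then gives $\gamma\ge\Gamma-o(1)$. \epf

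\subsection*{E. Proof of Theorem \ref{sharp}}

We may assume $\eps\le1$. Let $\beta\in[\eps/2,1/\eps]$ and $\tilde\beta=\beta+\eps/2$. A tilde marks quantities evaluated at $\tilde\beta$.

\medskip\noindent{\it Claim.} For a small constant $\delta>0$ and large $n$, $\Theta\ge-\delta$ implies $\tilde\Gamma\ge\delta$.

\medskip
Since $n^{-1}\sum_i(1-a_i)\to0$, the test vector $\one$ gives
\[
q\tilde g(q)\ge\min\{(1-\alpha)^q+\alpha^q-1,\ \tilde\beta^q\}-o(1).
\]
So for each fixed $\kappa>0$, $\tilde g$ is bounded below by a positive constant on $(0,1-\kappa]$. There are now two cases.

Suppose first that $m\ge-\delta$, with maximizer $z$. Since $L^++L^-=I-R$, we have $(\alpha+\beta)z'L^-z\ge\alpha/K-\delta$. Hence $\tilde m\ge c$. By (\ref{mg}) and Lipschitz continuity, $\tilde g\ge c/2$ on some interval $[1-\kappa,1]$. So $\tilde\Gamma$ is bounded below by a positive constant.

Suppose next that $g\ge-\delta$ on $[1,2]$. For a nonnegative unit top eigenvector $z$ of $M_2$,
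\[
-2\delta\le z'M_2z\le-2\alpha(1-\alpha)+C\sum_i\nu_iz_i^2.
\]
Thus $\sum_i\nu_iz_i^2\ge c$. For $q\ge1/2$, raising $\beta$ to $\tilde\beta$ raises the $i$-th diagonal entry of $M_q$ by at least $c\nu_i$. Hence $\tilde g\ge c$ on $[2-\kappa,2]$ for small $\kappa$. Lowering the exponent from $q+\kappa$ to $q$ raises the same entry by at least $c\kappa(1-\nu_i)-C\kappa\nu_i$. For small $\kappa$ we also have $\alpha^q\ge\alpha^{q+\kappa}$ and $\tilde\beta^q\ge\beta^{q+\kappa}$. Therefore, entrywise,
\[
\tilde M_q\ge M_{q+\kappa}+c\kappa I\qquad(1-\kappa\le q\le2-\kappa).
\]
This gives $q\tilde g(q)\ge c\kappa-2\delta$ on that interval. As $\kappa$ does not depend on $\delta$, the claim follows.

If $\beta\le\beta_c-\eps$, then $\Gamma(\beta+\eps/2)\le\Theta(\beta+\eps/2)<0$. The claim then forces $\Gamma(\beta)\le\Theta(\beta)<-\delta$. If $\beta\ge\beta_c+\eps$, then $\Theta(\beta-\eps/2)\ge0$, and the claim gives $\Gamma(\beta)\ge\delta$. Theorem \ref{rate} and (\ref{as}) complete the proof, with $\delta/2$ in place of $\delta$. \epf

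\subsection*{F. Proof of Theorem \ref{robust}}

The first statement is \cite[Proposition 4]{S}. Assume that no positive product equals $U$. Constants in this part may depend on the network. For $\beta\in\mathcal C$, the product of the updates tends to $U$ almost surely. If $\alpha\ne1/2$, or if there is no positive edge, then for large $\beta$ the modulus of its determinant tends to infinity, since $\det W_e=1-2\theta_e$. So assume that $\alpha=1/2$ and that there is a positive edge.

\medskip\noindent Step 1. Let $r$ be the least rank of a positive product. The only doubly stochastic matrix of rank one is $U$, so $r\ge2$. Let $Q_0$ be a positive product of rank $r$. Then $Q=Q_0'Q_0$ is a symmetric positive product of rank $r$. Write $Q=XY$, where $X$ is $n\times r$ and $Y$ is $r\times n$. For a word $w$ of edges, with product $B_w(\beta)$, put
\[
d_w(\beta)=\det(YB_w(\beta)X).
\]
This polynomial is nonzero, because $QB_w(0)Q$ is a positive product and so has rank $r$. It equals the sum of the principal $r\times r$ minors of $QB_w$. Its coefficients thus lie in $2^{-r(|w|+C)}\mathbb Z$. In particular, its leading coefficient has modulus at least $2^{-r(|w|+C)}$.

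\medskip\noindent Step 2. We find a word for which $d_w$ is not constant. There are a negative edge $e$ and a positive product $S$, possibly empty, with $b_e'SQ\ne0$. Otherwise the span of the ranges of all $SQ$ would be invariant under every $W_e$, and hence under all permutations. Having dimension at least two, it would contain $\one^\perp$. But it would also be orthogonal to $b_e$ for a negative edge $e$, which is impossible.

Let $w_*$ be a word with product $B=QS'W_eSQ$. Then
\[
QBQ=(SQ^2)'(SQ^2)+\beta yy',\qquad y=Q^2S'b_e\ne0.
\]
The first term has rank $r$, so it is positive definite on the range of $Q$. That range contains $y$. The determinant of $QBQ$ on the range of $Q$ is therefore not constant in $\beta$. This determinant equals $d_{w_*}(\beta)\det(YX)$.

\medskip\noindent Step 3. Positive updates are idempotent. By repeating letters, we may give $w_*$ and the word of $Q$ the same length. Cut the sequence of selected edges into blocks of this length. Call a block a marker if it is the word of $Q$. The markers separate i.i.d.\ words $w_1,w_2,\dots$, possibly empty. These have finite mean length, and each equals $w_*$ with positive probability.

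Let $\Phi^{(k)}$ be the product of all updates before the $k$-th marker. Then
\[
\pi_k(\beta):=\det(Y\Phi^{(k)}X)=\prod_{l=1}^kd_{w_l}(\beta).
\]
By the strong law, almost surely for all large $k$, $\pi_k$ has degree at least $ck$ and a leading coefficient of modulus at least $e^{-Ck}$.

P\'olya's inequality \cite{Po} states that a real polynomial of degree $d\ge1$ with leading coefficient $a$ has modulus at most one on a real set of measure at most $4|a|^{-1/d}$. By Fatou's lemma, almost surely the set $\{\beta:\pi_k(\beta)\to0\}$ has measure at most $4e^{C/c}$. On the other hand, for each $\beta\in\mathcal C$, almost surely $\pi_k(\beta)\to\det(YUX)=0$, since $r\ge2$. By Fubini's theorem, $\mathcal C$ has measure at most $4e^{C/c}$. \epf

\end{document}
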